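# The Price of the Topological Sort in Online Learning to Rank with Perturbed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Wang (2022a) explore in online learning to rank by training $N$ rankers on perturbed pairwise feedback, keeping the rank orders on which all agree, and serving a random topological sort. Their analysis does not distinguish one topological sort from another. We ask how much this choice matters when users see only $k$ of the $V$ candidates.

It determines the regret rate. For linear rankers in dimension $d$ and long horizons $T$, the random sort has worst-case regret $\tilde\Theta(d\sqrt{kVT})$ for every $N\ge2$. The best sort that reads only the agreed orders has regret $\tilde\Theta(d\sqrt{VT})$. Letting two rankers fill the positions in turn is also a topological sort, and it has regret $\tilde\Theta(d\sqrt{kT})$. One ranker suffers linear regret. No other way of training the rankers improves the powers of $k$, $V$ or $T$ in the three rates.

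**Keywords:** online learning to rank; topological sort; interleaving; regret bounds

## 1 Introduction

An online learning to rank (OL2R) system learns from the lists that it serves. When clicks are read as pairwise preferences, showing a poorly understood document is not enough. That document must appear together with one that differs from it.

PairRank (Jia et al., 2021) and olRankNet (Jia and Wang, 2022b) mark a rank order as certain when a confidence interval supports it, and randomize the other orders. P²NeurRank and its linear version P²LinRank (Jia and Wang, 2022a) replace the interval by a unanimous vote of $N$ perturbed rankers, and work well in experiments with $N=2$. These methods pass the graph of certain orders to a topological sort, which discards the scores.

Their analyses charge for every uncertain pair, so the sort plays no role. They also assume a minimum relevance gap and a positive probability $p^*$ that the user examines every candidate. When a page shows ten documents out of a hundred, $p^*=0$. The sort then decides which documents can be compared at all.

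In this work, we determine what that decision costs. Up to logarithmic factors and for long horizons, the results are as follows.

| Rule for forming the list | Worst-case regret with perturbed rankers | Lower bound regardless of training |
|---|---|---|
| Random sort, any $N\ge2$ | $d\sqrt{kVT}$ | $\sqrt{dkVT}$ for all linear ensembles |
| Covering sort, $N=2$ | $d\sqrt{VT}$ | $\sqrt{dVT}$ for all sorts that read only the graph |
| Alternating sort, $N=2$ | $d\sqrt{kT}$ | $\sqrt{dkT}$ for all learners |

With $N=1$ the regret is linear. Thus a second ranker is necessary, and further rankers do not improve the rate of the random sort. Replacing that sort by alternation removes a factor $\sqrt V$ and avoids building the graph. The upper bounds need neither a relevance gap nor full examination, and they allow adaptively chosen queries.

## 2 Related Work

**Ranking through partial orders.** Besides the methods above, TopRank (Lattimore et al., 2018) randomizes within a learned partial order. It has no features, so polynomial dependence on $V$ is unavoidable there. Li et al. (2019) avoid such dependence by using features and absolute click feedback. To our knowledge, no earlier work separates topological sorts by their regret, or bounds the regret of the unanimous vote against the best $k$ documents when $p^*=0$.

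**Randomized exploration.** Perturbed labels in generalized linear bandits were studied by Kveton et al. (2020). Janz et al. (2024) treat them as a linear perturbation of the loss and use a warm start. Lemma 1 follows that approach and is not our main contribution. Lemma 2 extends the unsaturated-arm argument of Agrawal and Goyal (2013) from one action to every topological sort.

**Dueling bandits and interleaving.** Independent samples for the two sides of a comparison appear in Wu and Liu (2016) and Li et al. (2024). Sui et al. (2017) draw one sample per slot. These formulations allow the same arm in every slot, whereas a ranking needs $k$ distinct documents in the right order. Our alternating sort is team-draft interleaving (Radlinski et al., 2008) with a fixed picking order. The rule is theirs, and our contribution is its regret analysis.

## 3 Method

### 3.1 Problem Formulation

At round $t\le T$, a query arrives with between $k$ and $V$ candidates, where $k\ge2$. We write $x$ for both a document and its feature vector in $\mathbb R^d$. Different documents may have equal features, and $\|x-x'\|\le1$ within a query. Relevance is $u(x)=x^\top\theta^*$, where $\|\theta^*\|\le S$ for a known $S\ge1$. The query may depend on $\theta^*$ and on earlier rounds, but not on the learner's current randomness.

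The learner shows distinct documents $a_1,\dots,a_k$. As in PairRank, it learns from disjoint pairs of positions. We take these to be a uniformly random matching with $\lfloor k/2\rfloor$ pairs. A pair with feature difference $z$ gives an independent label $y\sim\mathrm{Bernoulli}(\sigma(z^\top\theta^*))$, where $\sigma$ is the sigmoid. The learner may also start with a log of $n_0\ge0$ such comparisons, with fixed vectors of norm at most one.

Let $u_{(i)}$ be the $i$-th largest relevance among all candidates, and put $G_i=(u_{(i)}-u(a_i))_+$. We study
$$R_T=\mathbb E\sum_{t\le T}\sum_{i\le k}G_{t,i}.$$
This dominates the regret in position-weighted relevance for any weights in $[0,1]$, including the DCG discounts. Our lower bounds hold even for the smaller *set regret*, whose value in one round is $\sum_i(u_{(i)}-u(a_i))\ge0$.

We also let $K_T$ be the expected total number of mis-ordered pairs $(a_i,x)$. Here $x$ is more relevant than $a_i$ and is either shown later or omitted.

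Positive constants $c,C$ depend only on $S$. We write $L=\log(4NV(T+n_0))$ and $\delta=e^{-4L}$.

### 3.2 Exploration in P²LinRank

Let $(z_s,y_s)$ range over the comparisons available before round $t$. Define
$$A_t=I+\sum_s z_sz_s^\top,\qquad \mathcal L_t(\theta)=\tfrac12\|\theta\|^2+\sum_s\big[\log(1+e^{z_s^\top\theta})-y_sz_s^\top\theta\big].$$
In every round, each ranker draws fresh independent noise $\gamma_s\sim\mathcal N(0,\nu^2)$ and $\gamma_0\sim\mathcal N(0,\nu^2I)$. Thus $g=\gamma_0+\sum_s\gamma_sz_s\sim\mathcal N(0,\nu^2A_t)$. We cover two ways of training.

* **Joint fit.** The ranker $\theta^{(n)}$ minimizes $\mathcal L_t(\theta)-g^\top\theta$. This is the cross-entropy with labels $y_s+\gamma_s$, with the regularizer perturbed as in the appendix of Jia and Wang (2022a).
* **Split fit.** The ranker is $\theta^{(n)}=\hat\theta+A_t^{-1}g$, where $\hat\theta$ minimizes $\mathcal L_t$ over $\|\theta\|\le S$. The second term is a ridge regression on the noise alone, as in Ash et al. (2021), so no covariance matrix needs to be stored.

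Set
$$c_\mu=\sigma'(S+1),\quad \alpha=2\sqrt{dL}+S,\quad \nu=2\alpha/c_\mu,\quad r=\alpha+\nu(\sqrt d+\sqrt{8L}).$$
For the joint fit we assume that the log satisfies
$$\lambda_{\min}(A_1)\ge\lambda_0:=r^4/(c_\mu^4\alpha^2)=O\big(dL(d+L)^2\big).\tag{1}$$
The split fit needs no log.

The rank order $x\succ x'$ is *certain* if $(x-x')^\top\theta^{(n)}>0$ for every $n$. An unplaced document is a *source* if no unplaced document is certainly above it. A topological sort places a source at each step.

### 3.3 Three Topological Sorts

Put $m=\lfloor k/2\rfloor$, so that $k\le3m$. Ties and unspecified choices are resolved by document index.

**Random sort.** Place a uniformly random source at each step. This is the procedure of olRankNet, which P²NeurRank inherits.

**Alternating sort.** With $N=2$, ranker 1 fills the odd positions and ranker 2 the even ones. Each chooses its highest-scoring unplaced document, which is always a source.

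**Covering sort.** Call a set *upper* if it contains every document certainly above one of its members.

1. Start with $\mathcal C=\emptyset$. While some upper set $W$ of size $m$ has $|W\setminus\mathcal C|>m/4$, record $W$ and add its members to $\mathcal C$.
2. Draw two recorded sets independently and uniformly.
3. Place their union first and the other documents afterwards, each part in topological order.

The covering sort shows what can be achieved from the graph alone. We do not claim that it is computationally efficient.

We define the *price* of a sort by
$$\Lambda=\begin{cases}V&\text{random sort, any }N\ge2,\\ V/k&\text{covering sort, }N=2,\\ 1&\text{alternating sort, }N=2.\end{cases}$$

## 4 Regret Analysis

We first describe one ranker, then compare the regret of a round with the information it yields. All proofs are in the appendix.

**Lemma 1 (Deviation of a ranker).** For either fit, there is an event $E_t$, determined by the past and of probability at least $1-\delta$, on which the following holds conditionally on the past. Each ranker satisfies $\theta^{(n)}-\theta^*=\zeta+b$, where:

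* for every $z$, the variable $z^\top\zeta$ is centered Gaussian with standard deviation between $\nu\|z\|_{A_t^{-1}}$ and $\nu\|z\|_{A_t^{-1}}/c_\mu$;
* $\|b\|_{A_t}\le\nu$ with probability at least $1-\delta$.

Fix a past in $E_t$ and a query. Put
$$\beta=\nu(1+\sqrt{8L}/c_\mu)\le C\sqrt d\,L,\qquad \rho(x,x')=\beta\|x-x'\|_{A_t^{-1}}.$$
Call a ranker *accurate* if
$$|(x-x')^\top(\theta^{(n)}-\theta^*)|\le\rho(x,x')\quad\text{for all candidates }x,x'.\tag{2}$$
By Lemma 1 and a union bound, this fails with probability at most $V^2\delta$. Conditioned on all being accurate, the rankers remain independent. Each then satisfies, for every fixed pair,
$$\mathbb P\big((x-x')^\top(\theta^{(n)}-\theta^*)\ge0\big)\ge\Phi(-1)-\delta-V^2\delta\ge\tfrac18,\tag{3}$$
where $\Phi$ is the standard normal distribution function. Lemmas 2 and 3 refer to this conditional law.

For $\tau>0$, let $\varphi(v)=v^2/(v+\tau)$ on $v\ge0$. This function is convex and increasing, and
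$$v-\tau\le\varphi(v)\le\min\{v,v^2/\tau\}.\tag{4}$$
Since $\sqrt{\varphi(v)}/v$ decreases, $\sqrt\varphi$ is subadditive. Hence $\varphi(v+v')\le2\varphi(v)+2\varphi(v')$, and $D=\varphi\circ\rho$ is the square of a pseudometric.

**Lemma 2 (Regret relative to an anchor).** Consider any topological sort and any fixed candidate $o$. Let $h_i$ be ranker 1's best unplaced document at step $i$. Put $J=\mathbb E\sum_iD(a_i,o)$ and $J'=\mathbb E\sum_iD(h_i,o)$. Then
$$\mathbb E\sum_i\varphi(G_i)\le C\min\{8^NJ,\ J+J'\}.$$

If each shown document could be compared with $o$, any sort of two rankers would therefore suffice. Our comparisons are within the list, and they measure only its *spread*
$$\mathcal I=\frac1k\sum_{i,j\le k}D(a_i,a_j).$$
With one ranker, the list can vary greatly between draws and still have zero spread in every draw. With two, the sort can keep the list close to a document chosen by each ranker. Two independent documents that are usually close must both be close to a fixed one, which supplies the anchor.

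**Lemma 3 (Regret relative to spread).** Each of the three sorts satisfies
$$\mathbb E\sum_i\varphi(G_i)\le C\Lambda\,\mathbb E\,\mathcal I.$$

**Theorem 4.** With the split fit, or with the joint fit under (1),
$$R_T\le C\,dL^{3/2}\sqrt{\Lambda kT}+C\Lambda k\,d^{3/2}L^2.$$
If the relevance values within every query differ by at least $\Delta>0$, the same algorithm has
$$K_T\le C\Lambda\,d^2L^3/\Delta^2.$$

If each matched pair is examined only with conditional probability at least $p^*$, decided before the labels are drawn, the theorem holds with $\Lambda/p^*$ in place of $\Lambda$. Even for full lists, the alternating sort therefore avoids the factor $V$ in the bound stated by Jia and Wang (2022a).

## 5 Lower Bounds

Call a learner *order-only* if it serves a topological sort and satisfies two conditions:

1. It decides $x\succ x'$ by an asymmetric rule that is chosen before the query and reads only the two feature vectors.
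2. Given the past, the rule and the resulting graph on document indices, it forms the list without further access to the features.

This class contains olRankNet and P²NeurRank with any network, the conservative variant of PairRank, and the covering sort.

**Theorem 5.** Let $d\ge2$, $V\ge4k$ and $T\ge d^4V^3(1+n_0)$. Allow any choice of disjoint feedback pairs. For each learner below, some $\theta^*$ with $\|\theta^*\|\le1$ and some query sequence fixed in advance give expected set regret at least:

* **(a)** $c\sqrt{dkT}$, for any learner;
* **(b)** $c\sqrt{dVT}$, for any order-only learner;
* **(c)** $c\sqrt{dkVT}$, for the random sort applied to any ensemble of linear rankers chosen before the query;
* **(d)** $ckT/\sqrt{d+n_0}$, for a single linear ranker whose law has a density;
* **(e)** $cd\sqrt{\Lambda kT}$, for each algorithm in Theorem 4. With two rankers trained as there, every order-only sort has regret at least $cd\sqrt{VT}$.

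The hard queries contain $k$ documents of one kind and $V-k$ of another. If the rankers agree on which kind is better, the page shows one kind and teaches nothing. If they disagree, the graph does not reveal which documents are the rare ones. Part (c) also makes the rare documents a chain, so that only one of them is a source at a time.

For linear rankers, parts (b) and (d) hold even when all features and relevance values in each query are distinct. They do not depend on how ties are handled.

## 6 Conclusion

The graph of certain rank orders omits information that pairwise exploration needs. Using only this graph costs a factor $\sqrt{V/k}$ in regret, and sorting it at random costs a further $\sqrt k$. Two perturbed rankers that take turns avoid both costs.

These are worst-case results, and we have not measured the separation on benchmarks. The upper bounds cover linear rankers and random feedback matchings. We leave open neural rankers, fixed adjacent pairs, and the joint fit without a log. A factor $\tilde O(\sqrt d)$ also remains between the rates of our algorithms and the lower bounds that hold regardless of training.

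## A Appendix

### A.1 Proof of Lemma 1

Write $A=A_t$ and $\epsilon_s=y_s-\sigma(z_s^\top\theta^*)$. These errors are conditionally $1/2$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta$,
$$\Big\|\sum_s\epsilon_sz_s\Big\|_{A^{-1}}^2\le\tfrac14\big(\log\det A+2\log(1/\delta)\big).$$
Call this event $E_t$. Since $\log\det A\le dL$, on $E_t$ the vector $g^*=-\nabla\mathcal L_t(\theta^*)=\sum_s\epsilon_sz_s-\theta^*$ satisfies $\|g^*\|_{A^{-1}}\le\alpha$. Also, $c_\mu A\preceq\nabla^2\mathcal L_t(\theta)\preceq A$ whenever $\|\theta\|\le S+1$.

**Split fit.** Take $b=\hat\theta-\theta^*$ and $\zeta=A^{-1}g$. Optimality of $\hat\theta$ gives $b^\top\nabla\mathcal L_t(\hat\theta)\le0$, so $c_\mu\|b\|_A^2\le b^\top g^*$. Thus $\|b\|_A\le\alpha/c_\mu\le\nu$. The standard deviation of $z^\top\zeta$ is $\nu\|z\|_{A^{-1}}$.

**Joint fit.** Let $H=\nabla^2\mathcal L_t(\theta^*)$ and $\zeta=H^{-1}g$. The eigenvalues of $A^{-1/2}HA^{-1/2}$ lie in $[c_\mu,1]$, which gives the claim about $\zeta$.

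Put $F(v)=\nabla\mathcal L_t(\theta^*+v)-\nabla\mathcal L_t(\theta^*)$. The vector $v=\theta^{(n)}-\theta^*$ solves $F(v)=g^*+g$. By Gaussian concentration, $\|g^*+g\|_{A^{-1}}\le r$ with probability at least $1-\delta$. On that event, let $v'=v/\max\{1,\|v\|\}$. Monotonicity of $F$ gives
$$c_\mu\|v'\|_A^2\le v'^\top F(v')\le v'^\top F(v)\le r\|v'\|_A.$$
Hence $\|v'\|\le r/(c_\mu\sqrt{\lambda_0})<1$. So $v'=v$ and $\|v\|_A\le r/c_\mu$.

By Taylor's theorem, $F(v)-Hv=\sum_sq_sz_s$ with $|q_s|\le(z_s^\top v)^2$. Therefore
$$\|F(v)-Hv\|_{A^{-1}}\le\Big(\sum_sq_s^2\Big)^{1/2}\le\|v\|\,\|v\|_A\le\frac{r^2}{c_\mu^2\sqrt{\lambda_0}}=\alpha.$$
Finally, $b=v-\zeta=H^{-1}(g^*+Hv-F(v))$ satisfies $\|b\|_A\le2\alpha/c_\mu=\nu$. ∎

### A.2 Proof of Lemma 2

Put $w(x)=\rho(x,o)$ and $s_n(x)=u(x)+(x-o)^\top(\theta^{(n)}-\theta^*)$. The score $s_n$ orders documents as ranker $n$ does, and $|s_n-u|\le w$ by (2). If $x$ is unplaced at step $i$, some ranker has $s_n(a_i)\ge s_n(x)$, because $a_i$ is a source. Thus
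$$u(a_i)+w(a_i)\ge\min_ns_n(x)\ge u(x)-w(x).\tag{5}$$

**Comparison with a fixed list.** For distinct documents $b_1,\dots,b_k$, define
$$\mathrm{cost}(b)=\sum_j\varphi\big((u_{(j)}-u(b_j)+w(b_j))_+\big).$$
Sort the numbers $u(b_j)-w(b_j)$ as $l_1\ge\dots\ge l_k$. At step $i$, one of the documents giving $l_1,\dots,l_i$ is unplaced. So (5) yields $G_i\le w(a_i)+(u_{(i)}-l_i)_+$. Pairing two sequences in sorted order minimizes the sum of any convex function of their differences. Hence
$$\mathbb E\sum_i\varphi(G_i)\le2J+2\,\mathrm{cost}(b).\tag{6}$$

**Choice of the list.** We prove the two bounds together, using
$$(q,\kappa_i)=\big(8^{-N},\,w(a_i)\big)\qquad\text{or}\qquad(q,\kappa_i)=\big(\tfrac18,\,w(a_i)+2w(h_i)\big).$$
Let $x_1,\dots,x_k$ be an ideal list. Call $x_j$ *frequent* if it is shown with probability at least $q/2$. Since $J=\sum_x\mathbb P(x\text{ shown})\varphi(w(x))$, the frequent documents have $\sum\varphi(w(x_j))\le2J/q$. If all are frequent, take $b_j=x_j$.

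Otherwise let $x_p$ be the first that is not frequent. In the first case, consider the event that $s_n(x_p)\ge u(x_p)$ for all $n$. In the second, require this only for $n=1$. By (3), the event has probability at least $q$. Its intersection $\mathcal E$ with the event that $x_p$ is omitted has probability at least $q/2$. On $\mathcal E$,
$$u(x_p)\le u(a_i)+\kappa_i\quad\text{for all }i\le k.\tag{7}$$
In the first case this follows directly from (5). In the second, use $u(x_p)\le s_1(h_i)\le u(h_i)+w(h_i)$ and apply (5) to $h_i$.

Fix an outcome in $\mathcal E$ with $\sum_i\varphi(\kappa_i)\le(2/q)\,\mathbb E\sum_i\varphi(\kappa_i)$. Set $b_j=x_j$ for $j<p$. Fill the remaining positions with distinct documents from this outcome's list, avoiding $x_1,\dots,x_{p-1}$. There are enough such documents.

For $j\ge p$ we have $u_{(j)}\le u(x_p)$. If $b_j$ is the outcome's $a_i$, then by (7) it contributes at most $\varphi(2\kappa_i)\le4\varphi(\kappa_i)$ to the cost. Therefore
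$$\mathrm{cost}(b)\le\frac{2J}q+\frac8q\,\mathbb E\sum_i\varphi(\kappa_i).$$
The last expectation is $J$ in the first case and at most $2J+8J'$ in the second. Substituting in (6) proves the lemma. ∎

### A.3 Proof of Lemma 3

**Finding an anchor.** Suppose that $c_1,c_2$ are independent random documents, possibly correlated with the list, such that
$$\mathbb E\sum_iD(a_i,c_n)\le M\quad(n=1,2).\tag{8}$$
The triangle inequality for $\sqrt D$ gives $k\,\mathbb ED(c_1,c_2)\le4M$. By independence, some fixed value $o$ of $c_2$ has $k\,\mathbb ED(c_1,o)\le4M$. Minkowski's inequality then gives $J\le(\sqrt M+2\sqrt M)^2=9M$. We now establish (8) for each sort.

Let $B_n$ be the set of ranker $n$'s best $m$ documents. We will use the following fact twice. If $x'$ is uniform on a set of $m$ shown documents, then averaging over $x'$ gives
$$\mathbb E_{x'}\sum_iD(a_i,x')\le k\mathcal I/m\le3\mathcal I.\tag{9}$$

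**Alternating sort.** After a ranker's $j$-th turn, its best $j$ documents have all been placed. So $B_1$ and $B_2$ are both shown. Draw $c_n$ uniformly from $B_n$, using independent randomness. Then $c_1,c_2$ are independent, and (9) gives $M=3\,\mathbb E\mathcal I$. Apply the first bound of Lemma 2.

**Random sort.** Let $h_i^n$ be ranker $n$'s best unplaced document at step $i$. Put
$$P=\sum_{i=2}^kD(a_i,a_{i-1}),\qquad P_n=\sum_{i=2}^kD(h_i^n,a_{i-1}).$$
Averaging $D(a_i,a_{i-1})\le2D(a_i,a_j)+2D(a_{i-1},a_j)$ over $j$ shows that $P\le4\mathcal I$. Given the rankers and the earlier picks, the source $h_i^n$ is chosen with probability at least $1/V$. Hence $\mathbb EP_n\le V\,\mathbb EP$.

For $i\ge2$, we have $D(h_i^n,a_i)\le2D(h_i^n,a_{i-1})+2D(a_{i-1},a_i)$. For $i=1$, either $h_1^n=a_1$ or $h_1^n=h_2^n$. Therefore
$$\mathbb E\sum_{i=1}^kD(h_i^n,a_i)\le3\,\mathbb EP_n+2\,\mathbb EP\le16V\,\mathbb E\mathcal I.\tag{10}$$

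Take $c_n=h_1^n$, which depends on ranker $n$ alone. If it is shown, then $\sum_iD(a_i,c_n)\le k\mathcal I\le V\mathcal I$. If it is omitted, then $h_i^n=c_n$ for every $i$. Thus (8) holds with $M=17V\,\mathbb E\mathcal I$. By (10), we also have $J'\le2J+32V\,\mathbb E\mathcal I$. Apply the second bound of Lemma 2.

**Covering sort.** At most $4V/m$ sets are recorded. Each $B_n$ is an upper set, so $|B_n\setminus\mathcal C|\le m/4$. Among all candidates, choose $c_n$ to minimize the radius $\varrho$ needed for more than half of $B_n$ to satisfy $D(\cdot,c_n)\le\varrho$. This choice depends on ranker $n$ alone.

For any candidate $x'$, put $\Sigma(x')=\sum_{x\in\mathcal C}D(x,x')$. Fewer than $m/4$ members of $\mathcal C$ have $D(x,x')>4\Sigma(x')/m$. So more than half of $B_n$ lies within radius $4\Sigma(x')/m$ of $x'$. By minimality, the same radius works for $c_n$. The two majorities share a document, and therefore
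$$D(c_n,x')\le16\,\Sigma(x')/m.$$

Let $W,W'$ be the two drawn sets, and take $x'$ uniform on $W'$. Given the rankers, $W$ is independent of $x'$ and contains each member of $\mathcal C$ with probability at least $m/(4V)$. Both sets are shown, so (9) gives
$$\mathbb E\,\Sigma(x')\le\frac{4V}m\,\mathbb E\sum_iD(a_i,x')\le\frac{12V}m\,\mathbb E\mathcal I.$$
Consequently,
$$\mathbb E\sum_iD(a_i,c_n)\le6\,\mathbb E\mathcal I+2k\,\mathbb ED(c_n,x')\le\Big(6+\frac{384kV}{m^2}\Big)\mathbb E\mathcal I\le C\frac Vk\,\mathbb E\mathcal I.$$
This is (8). Apply the first bound of Lemma 2. ∎

### A.4 Proof of Theorem 4

Rounds in which $E_t$ fails or a ranker is inaccurate contribute at most $TkS(\delta+NV^2\delta)\le S$ to $\mathbb E\sum_{t,i}\varphi(G_{t,i})$. On the other rounds we apply Lemma 3.

Given the list, the expected sum of $D$ over matched pairs is $m\mathcal I/(k-1)\ge\mathcal I/2$. Write $\Omega_t$ for the collection of feature differences observed in round $t$. Then
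$$\mathbb E\sum_{t,i}\varphi(G_{t,i})\le S+C\Lambda\,\mathbb E\sum_t\sum_{z\in\Omega_t}\varphi\big(\beta\|z\|_{A_t^{-1}}\big).$$
Partial examination changes only this step, by a factor $1/p^*$.

Let $\mu_t=\sum_{z\in\Omega_t}\|z\|_{A_t^{-1}}^2$. Since $\det A_{t+1}\ge(1+\mu_t)\det A_t$, we have $\sum_t\min\{1,\mu_t\}\le2dL$. By (4), the inner sum above is at most $\min\{\beta^2\mu_t/\tau,\,k\beta\}$. Therefore
$$\mathbb E\sum_{t,i}\varphi(G_{t,i})\le C\Lambda\big(d^2L^3/\tau+kd^{3/2}L^2\big).\tag{11}$$
By (4) again, $R_T$ exceeds the left side by at most $kT\tau$. Taking $\tau=dL^{3/2}\sqrt{\Lambda/(kT)}$ proves the first claim.

For the second claim, we use a truncated form of the inequality of Diaconis and Graham (1977). Let $r_i$ be the true rank of $a_i$, and consider the documents that form a mis-ordered pair with $a_i$. At most $(r_i-i)_+$ of them have true rank at least $i$. At most $|\{j<i:r_j\ge i\}|$ have true rank less than $i$. Summing over $i$, the number of mis-ordered pairs is at most
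$$2\sum_i(r_i-i)_+\le\frac2\Delta\sum_iG_i.$$
Take $\tau=\Delta$. Each $G_i$ is zero or at least $\Delta$, so $G_i\le2\varphi(G_i)$. Since $(k-1)\Delta\le S$, the claim follows from (11). ∎

### A.5 Proof of Theorem 5

**Instances.** Let $\theta^*=(\eta\xi,1/2)$ with $\xi\in\{\pm1\}^{d-1}$ and $\eta>0$ chosen below. Use $d-1$ blocks of $T_0=\lfloor T/d\rfloor$ rounds. They cover at least $T/4$ rounds. In the remaining rounds all features are zero.

A *main query* in block $j$ has $V-k$ ordinary documents with feature $0$ and $k$ special documents with features
$$\tfrac12e_j+v_ie_d,\qquad v_i=\varepsilon(\omega+i/V^2),\quad i\le k.$$
Here $\omega$ is uniform on $[0,1]$, and the document indices are uniformly permuted. Both are drawn afresh in each round.

For (a), (b) and (d), take $\varepsilon=0$ and use only main queries. For (c), take any $0<\varepsilon\le\eta/32$. In that case each query is independently replaced, with probability $1/2$, by a *test query* with $k$ copies of $e_d/2$ and $V-k$ copies of $0$. The queries do not depend on the learner, so a lower bound for this random sequence gives one for some fixed sequence.

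**Counting informative comparisons.** Let $M$ be the number of special documents shown for a main query. Call a comparison *mixed* if it involves a special and an ordinary document. There are at most $\min\{M,k-M\}$ mixed comparisons in a round. We show that their expected number in each block is at most $fT_0$, where
$$f=4k,\quad 4k^2/V,\quad 4k/V,\quad 0$$
in cases (a) to (d), respectively.

Case (a) is immediate. In case (d), $\theta_j^{(1)}\ne0$ almost surely, so $M\in\{0,k\}$.

In case (b), either one kind is certainly above the other, or the graph is empty. The first alternative gives $M\in\{0,k\}$. In the second, the list is independent of the random permutation, so $\mathbb EM=k^2/V$.

In case (c), call a round of a block *doubtful* if some ranker has $\theta_d^{(n)}\le0$. On a test query in such a round, every zero document is a source. Each pick is then a zero document with probability at least $1/2$. So a doubtful round costs at least $k/16$ in expectation. If some $\xi$ gives more than $T_0/V$ doubtful rounds in expectation, its regret is at least
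$$\frac{kT}{32dV}\ge\frac d{32}\sqrt{kVT},\tag{12}$$
and we are done. Otherwise doubtful rounds contribute at most $kT_0/V$ mixed comparisons in expectation.

In a round that is not doubtful, the special documents form a chain. Special document $i$ is certainly above the ordinary ones exactly when $v_i>\max_n(-\theta_j^{(n)}/(2\theta_d^{(n)}))$. It is certainly below them exactly when $v_i$ is less than the corresponding minimum. These two thresholds are independent of $\omega$. Hence, except with probability $2k/V^2\le1/V$, all special documents have the same relation to the ordinary ones.

If they are all above or all below, then $M\in\{0,k\}$. If they are all incomparable with the ordinary ones, each step has at most one special source and at least $V/2$ ordinary sources, so $\mathbb EM\le2k/V$. Adding the three contributions gives $f=4k/V$.

**Parts (a) to (d).** Set $\eta^{-2}=4(d+n_0+fT_0)$, so that $\|\theta^*\|\le1$. Consider two sign vectors that differ only in coordinate $j$. Only logged comparisons and mixed comparisons of block $j$ distinguish them. The divergence between Bernoulli laws with logits $a,a'$ is at most $(a-a')^2/8$. By the chain rule, the divergence between the laws of the whole interaction is at most
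$$\tfrac12\eta^2(n_0+fT_0)\le\tfrac18.$$
Their total variation distance is therefore at most $1/4$, by Pinsker's inequality.

Up to an error of $k\varepsilon$, a main query in block $j$ costs $\eta(k-M)/2$ when $\xi_j=1$ and $\eta M/2$ when $\xi_j=-1$. Put $M=0$ on test queries. In each round of the block, the two expected regrets sum to at least
$$\frac\eta2\Big(\frac k2-\mathbb E_+M+\mathbb E_-M\Big)-2k\varepsilon\ge\frac{k\eta}8-2k\varepsilon\ge\frac{k\eta}{16}.$$
Averaging over $\xi$ and summing over blocks gives regret at least $kT\eta/128$. This proves (d). In the other cases, the assumption on $T$ gives $fT_0\ge4d^3V^2(1+n_0)$. Hence $\eta\ge c\sqrt{d/(fT)}$, which proves (a), (b) and (c).

**Part (e).** Use the instance of (a) for the alternating sort, that of (c) for the random sort, and that of (b) for the claim about order-only sorts, taking $\Lambda=V/k$ there. Thus $f=4k/\Lambda$. Now set
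$$\xi=(1,\dots,1),\qquad\eta^2=\frac d{1+n_0+fT_0}.$$
Again $\|\theta^*\|\le1$. For the random sort, take $\varepsilon=\eta/(32(1+\beta))$. The count of mixed comparisons still applies, unless (12) already proves the claim.

Fix a round of block $j$. By Markov's inequality, $(A_t)_{jj}\le4(1+n_0+fT_0)$ with probability at least $3/4$. Since $\nu\ge2\sqrt d$, this implies
$$\nu\|e_j\|_{A_t^{-1}}\ge\nu/\sqrt{(A_t)_{jj}}\ge\eta.$$
On this event and $E_t$, Lemma 1 shows that each ranker has $\theta_j^{(n)}\le-\eta$ and $\theta_d^{(n)}\le1+\beta$ with probability at least $\Phi(-3)-2\delta$. Such a ranker puts every ordinary document above every special one.

With probability bounded below by a constant, this holds for both rankers 1 and 2 on a main query. If $N=2$, only ordinary documents are then shown. For the random sort with larger $N$, all ordinary documents are sources, so at least $k/2$ are shown in expectation. Each costs at least $\eta/2$. The total regret is therefore at least $ckT\eta\ge c'd\sqrt{\Lambda kT}$.

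**Distinct features.** In (b) and (d), give the special documents features $(1/2+i\varepsilon')e_j$ and the ordinary ones features $i\varepsilon'e_j$. Use features $i\varepsilon'e_d$ outside the blocks. For linear rankers, the certain order is then increasing along the axis, decreasing along it, or empty. The count of mixed comparisons is unchanged. The additional divergence and the change in the regret formulas both vanish as $\varepsilon'\to0$, so the same bounds hold with a smaller constant. ∎
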